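\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}
\newtheorem{assumption}[proposition]{Assumption}
\newenvironment{proof}{{\noindent \bf Proof:}}{\hfill $\fbox{}$ \vspace*{5mm}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\id}{{\rm id}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Rnn}{{\mathbb R}^{n\times n}}
\newcommand{\BE}{\begin{equation}}
\newcommand{\EE}{\end{equation}}
\begin{document}

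\title{Nonnegative Inverse Eigenvalue Problems with Randomly Prescribed Entries: A Sharp Solvability Criterion for Spiked Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a large partial nonnegative matrix has a nonnegative completion with exactly prescribed eigenvalues. Each position is left free independently with probability $q\ge n^{-\delta}$, where $n$ is the order and $\delta>0$ is an absolute constant, so that all but a vanishing fraction of the entries may be prescribed. The prescribed values are independent and bounded, and their means follow a continuous profile $W$. The spectra are spiked: after division by $n$, they consist of a fixed number of outliers and a remainder whose reciprocal characteristic polynomial is close to $1$. We show that, apart from boundary cases, solvability is decided with probability tending to one by the Perron condition and by comparing the spectral radius and the power sums of the outliers with those of $W$. The result holds for all such spectra simultaneously. For one outlier it gives a formula for the threshold Perron root, which is $n/40$ for the test problem of Zhao, Bai, and Jin.
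\end{abstract}

\section{Introduction}
A real matrix is nonnegative if none of its entries is negative. Such matrices describe Markov chains, weighted directed graphs, and input--output models \cite{BP79}, and in these models many entries are often known in advance. The nonnegative inverse eigenvalue problem (NIEP) asks for a nonnegative matrix with a given spectrum. Our subject is its version with prescribed entries, as posed by Zhao, Bai, and Jin \cite[Section 4]{ZBJ17}:

{\bf NIEP-PE.} {\em The data are a self-conjugate list $\La=(\la_1,\ldots,\la_n)$, a set $\cl$ of positions, and numbers $c_{ij}\ge0$ for $(i,j)\in\cl$. Find a nonnegative matrix $A$ of order $n$ with spectrum $\La$ and with $A_{ij}=c_{ij}$ on $\cl$.}

For the NIEP itself, see the survey \cite{JMPP17}, the hardness result \cite{BC16}, and the recent work \cite{VG26} on orders four and five. Prescribed entries have mostly been studied without sign constraints. London and Minc \cite{LM72} and de Oliveira \cite{O73} allow $n-1$ prescribed entries, and Hershkowitz \cite{H83} treats $2n-3$. Over the complex numbers one may prescribe all off-diagonal entries, by a theorem of Friedland \cite{F72}; see also \cite{HRW97}. These complex results control neither reality nor signs.

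For nonnegative matrices, there are criteria for a prescribed diagonal in special cases \cite{ES17,HK16}. The Submatrix Theorem of Boyle and Handelman \cite{BH91} allows a prescribed principal submatrix, provided that enough entirely free rows and columns, and enough zero eigenvalues, are appended. For general patterns there are numerical methods \cite{CDS04,ZBJ17}. The experiments in \cite{ZBJ17} prescribe about a tenth of the entries, in random positions, and ensure solvability by reading both the entries and the spectrum from the same matrix. We know of no solvability criterion for data of this kind.

In this paper we give such a criterion. The free positions are random, of density at least $n^{-\delta}$. The prescribed values are independent and bounded, with a continuous mean profile $W$. The list $\La/n$ has outliers close to fixed numbers $\mu_1,\ldots,\mu_d$, and the rest of it is negligible in the sense of (\ref{def:nbhd}) below. Regard $W$ as an integral operator. We prove that the NIEP-PE is solvable with probability tending to one if
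\[
\mu_1>|\mu_j|\ \ (j\ge2),\qquad \mu_1>\rho(W),\qquad \mu_1^k+\cdots+\mu_d^k>\tr\,W^k\ \ (k\ge1),
\]
and that the corresponding weak inequalities are necessary. All $n$ eigenvalues are attained exactly and no zeros are appended, although about $n^2-n^{2-\delta}$ entries may be prescribed.

The proof puts large weights on a Hamiltonian path of free positions. A commutator with this path moves an entry one step along its diagonal. We use this first to average out the fluctuations of the prescribed entries, and then to carry the remaining error to free positions. The second step is a quantitative surjectivity statement, of the kind that is assumed in the convergence analysis of \cite{ZBJ17}, and it makes a simplified Newton iteration converge. The outliers are supplied by the theorem of Boyle and Handelman. We also use the low-rank perturbations of Brauer \cite{B52} and Rado (see \cite{P55}), and a Hessenberg realization in the spirit of Laffey \cite{L12}. Qualitative forms of the surjectivity argument appear in the nilpotent-centralizer method \cite{GS13} and the nonsymmetric strong spectral property \cite{FHLS22}.

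Our notation is as follows. We write $e_i$ for the $i$th unit vector, $[X,Y]=XY-YX$, and $\rho(\cdot)$ for the spectral radius. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For $X\in\Rnn$ we put
\[
\|X\|:=n\max_{i,j}|X_{ij}|.
\]
This norm is submultiplicative, and $\|X\|_2\le\|X\|_F\le\|X\|\le n\|X\|_F$. If the absolute row sums of $Y$ are at most $s$, then $\|YX\|\le s\|X\|$; the same holds for column sums and $XY$. For a list $\mu$ we put $s_k(\mu)=\sum_j\mu_j^k$. The order $n$ is always sufficiently large.

Section \ref{sec2} states the criterion and constructs a starting matrix. Section \ref{sec3} corrects this matrix to an exact solution. Section \ref{sec4} treats arbitrary prescribed values and the threshold for the Perron root, section \ref{sec5} gives examples, and section \ref{sec6} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Solvability criterion and construction}\label{sec2}
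We first describe the data and state the criterion. We then build a matrix with the right spectrum, and a nonnegative completion whose expectation is that matrix.

\subsection{Formulation}
Let $\cf$ be the set of free positions, that is, the complement of $\cl$. Let $C$ be the matrix with entries $c_{ij}$ on $\cl$ and zeros on $\cf$.

\begin{assumption}\label{ass}
For each $n$, the $n^2$ variables $c_{ij}$ are independent and take values in a fixed interval $[0,K]$. Each position belongs to $\cf$ with probability $q=q(n)$, independently of the other positions and of the $c_{ij}$. There is a continuous function $W$ on $[0,1]^2$ such that
\BE\label{eq:profile}
\max_{i,j}\big|\Ex C_{ij}-W(i/n,j/n)\big|\to0\qquad(n\to\infty).
\EE
\end{assumption}

Let $\rho(W)$ be the spectral radius of the operator on $L^2[0,1]$ with kernel $W$, and put
\[
t_k(W):=\int_{[0,1]^k}W(x_1,x_2)W(x_2,x_3)\cdots W(x_k,x_1)\,dx_1\cdots dx_k.
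\]
In particular, $t_1(W)=\int_0^1W(x,x)\,dx$. Since the operator is Hilbert--Schmidt, $t_k(W)$ is the $k$th power sum of its eigenvalues for $k\ge2$. Hence $\limsup_k t_k(W)^{1/k}=\rho(W)$.

Fix a self-conjugate list $\mu=(\mu_1,\ldots,\mu_d)$ of nonzero numbers, with $d\ge1$. For $\varepsilon>0$, let $\cn_n(\mu,\varepsilon)$ be the set of self-conjugate lists $\La$ of length $n$ such that
\BE\label{def:nbhd}
\Big|\prod_{i=1}^n(1-z\la_i/n)-\prod_{j=1}^d(1-z\mu_j)\Big|\le\varepsilon\qquad\mbox{for }|z|\le1/\varepsilon.
\EE
For example, expanding the logarithm shows that a sequence of self-conjugate lists eventually lies in $\cn_n(\mu,\varepsilon)$, for every $\varepsilon$, if $\la_j/n\to\mu_j$ for $j\le d$ and
\BE\label{eq:bulk}
\sum_{i>d}\la_i=o(n),\qquad\sum_{i>d}\la_i^2=o(n^2),\qquad\sum_{i>d}|\la_i|^3=o(n^3).
\EE

\begin{theorem}\label{th:main}
There is an absolute constant $\delta>0$ with the following property. Suppose that Assumption {\rm\ref{ass}} holds and that $q\ge n^{-\delta}$.
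\begin{description}
\item[{\rm(a)}] Suppose that
\BE\label{eq:strict}
\mu_1>\max\{\rho(W),|\mu_2|,\ldots,|\mu_d|\}\quad\mbox{and}\quad s_k(\mu)>t_k(W)\ \mbox{ for all }k\ge1.
\EE
Then there is $\varepsilon>0$ such that, with probability tending to one, the NIEP-PE is solvable for every $\La\in\cn_n(\mu,\varepsilon)$.
\item[{\rm(b)}] Suppose that $\max_j|\mu_j|$ is not a member of $\mu$, or that $s_k(\mu)<t_k(W)$ for some $k$. Then there is $\varepsilon>0$ such that, with probability tending to one, the NIEP-PE is solvable for no $\La\in\cn_n(\mu,\varepsilon)$.
\end{description}
\end{theorem}

If $\max_j|\mu_j|<\rho(W)$, then $s_k(\mu)<t_k(W)$ for some $k$. Thus, up to the ordering of $\mu$, the only lists left undecided are those which satisfy (\ref{eq:strict}) weakly and with at least one equality.

Until the proof of part (b), we assume (\ref{eq:strict}). We work with the matrix $A/n$ and the list $\La/n$.

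\subsection{A model matrix}
The first lemma takes care of the outliers. It is derived from \cite{BH91} in Appendix A.

\begin{lemma}\label{lem:macro}
There are an integer $m\ge\max\{2,d\}$, with $m-d$ even, and a real nonderogatory matrix $Q_0$ of order $m$ with nonzero spectrum $\mu$, such that
\[
m(Q_0)_{ab}>\omega_{ab}:=\max\Big\{W(x,y)\ \Big|\ \tfrac{a-1}m\le x\le\tfrac am,\ \tfrac{b-1}m\le y\le\tfrac bm\Big\}\quad\mbox{for all }a,b.
\]
\end{lemma}

Let $P$ be the cyclic permutation matrix of order $m$ with $P_{a,a+1}=1$, indices being taken modulo $m$. Fix $w,\kappa\in(0,1]$ such that
\BE\label{eq:slack}
m(Q_0-wP)_{ab}\ge\omega_{ab}+4\kappa\quad\mbox{for all }a,b.
\EE
Put $N=n-m$, and let $J$ be the matrix of order $N$ with ones on the superdiagonal and zeros elsewhere. For a polynomial $x(z)=\sum_kx_kz^k$, put $|x|_*=\sum_k2^k|x_k|$. The remaining eigenvalues will come from a very small perturbation of $J$.

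\begin{lemma}\label{lem:toep}
Let $g$ be a real polynomial of degree at most $N$ with $g(0)=1$ and $|g-1|_*\le\gamma\le1/8$. There is a real polynomial $x(z)=\sum_{k=1}^Nx_kz^k$ with $|x|_*\le2\gamma$ such that the lower triangular matrix $T_0$ given by
\[
(T_0)_{a+k-1,a}=\frac{x_k}{N-k+1}
\]
satisfies $\det(I-z(J+T_0))=g(z)$. The absolute row sums of $T_0$ are at most $\gamma/N$.
\end{lemma}

\begin{proof}
The simple cycles in the digraph of $J+T_0$ have the form $a\to a+1\to\cdots\to b\to a$, with weight $(T_0)_{ba}$. So the determinant is the sum, over all families of disjoint intervals $[a,b]$, of $\prod(-z^{b-a+1}(T_0)_{ba})$. This sum equals $1-x+\varphi(x)$, where $\varphi(x)$ collects the families with at least two intervals and has degree at most $N$. Since $\sum_{a\le b}2^{b-a+1}|(T_0)_{ba}|=|x|_*$, we have for $|x|_*,|y|_*\le2\gamma$,
\[
|\varphi(x)-\varphi(y)|_*\le\sum_{j\ge2}\frac{j(2\gamma)^{j-1}}{j!}\,|x-y|_*\le\frac12|x-y|_*.
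\]
Thus $x\mapsto1-g+\varphi(x)$ is a contraction of the ball $|x|_*\le2\gamma$ into itself, and we take its fixed point. Since $k(N-k+1)\ge N$, each absolute row sum is at most $\sum_kk|x_k|/N\le|x|_*/(2N)$.
\end{proof}

We call $N+1,\ldots,n$ the {\em tail} indices. Let $\tau(i)$ be the tail index congruent to $i$ modulo $m$. Define
\[
\sigma(i)=i+1\quad(i<n),\qquad\sigma(n)=N+1,\qquad G=\sum_{i=1}^ne_ie_{\sigma(i)}^T.
\]
The digraph of $G$ is a path which ends in a cycle of length $m$. Let $\ci_a$ be the class of indices congruent to $a$ modulo $m$, and let $E$ be the $n$-by-$m$ matrix whose columns are the indicator vectors of the classes. Then $GE=EP$. Put
\[
\Pi=E(E^TE)^{-1}E^T,\qquad\cz=\{X\in\Rnn\ |\ XE=0\}.
\]
Right multiplication by $I-\Pi$ projects onto $\cz$. It has norm at most $2$ for both $\|\cdot\|$ and $\|\cdot\|_F$. We shall use the following form of the Brauer--Rado principle:
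\BE\label{eq:brauer}
\mbox{if $AE=EQ$ and $V=EV_0\in\cz$, then $A$ and $A+V$ have the same spectrum.}
\EE
Indeed, the two matrices agree on the invariant subspace ${\rm im}\,E$ and induce the same map on $\R^n/{\rm im}\,E$.

\begin{lemma}\label{lem:model}
There is $\varepsilon>0$ such that to every $\La\in\cn_n(\mu,\varepsilon)$ one can assign a real matrix
\[
B=wG+S+T,\qquad S=E(Q-wP)(E^TE)^{-1}E^T,
\]
called its model, with the following properties.
\begin{description}
\item[{\rm(i)}] $B$ has spectrum $\La/n$, and $BE=EQ$.
\item[{\rm(ii)}] $\|S\|=O(1)$, and the absolute row sums of $T$ are at most $1/n$.
\item[{\rm(iii)}] $n(S+T)_{ij}\ge\omega_{ab}+2\kappa$ for $i\in\ci_a$ and $j\in\ci_b$.
\end{description}
Moreover, there is a set of $\exp(O(\log^2n))$ models such that every model is within $n^{-4}$ of one of them in the norm $\|\cdot\|$.
\end{lemma}

\begin{proof}
Let $\varepsilon\to0$. By Rouch\'e's theorem, $d$ members of $\La/n$ tend to $\mu_1,\ldots,\mu_d$ and all the others tend to zero, uniformly in $n$ and $\La$. Since $m-d$ is even, we can enlarge these $d$ members to a self-conjugate sublist $\La'$ of length $m$. Let $\La''$ be the rest of $\La/n$. Then $\prod_{\la\in\La'}(1-z\la)\to\prod_j(1-z\mu_j)$. Division on a large circle and the maximum principle give $\prod_{\la\in\La''}(1-z\la)\to1$ on every fixed disc.

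The matrix $Q_0$ is similar over $\R$ to its companion matrix. Apply the same similarity to the companion matrix with spectrum $\La'$. For small $\varepsilon$ we obtain a real matrix $Q$ with spectrum $\La'$ and $m|(Q-Q_0)_{ab}|\le\kappa$.

Let $\gamma=\kappa/8$ and $g(z)=\prod_{\la\in\La''}(1-z\la/w)$. For small $\varepsilon$ we have $|g(z)-1|\le\gamma$ on $|z|\le4$, so that $|g-1|_*\le\gamma$ by Cauchy's estimates. Take $T_0$ from Lemma \ref{lem:toep}. Then $w(J+T_0)$ has spectrum $\La''$. Let $T$ have leading block $wT_0$ and zero tail rows, and choose its tail columns so that $TE=0$. Its absolute row sums are at most $2\gamma/N\le\kappa/(2n)$. Now (ii) and (iii) follow from (\ref{eq:slack}) and $|\ci_b|=n/m+O(1)$.

We have $BE=wEP+E(Q-wP)=EQ$. In the basis $e_1,\ldots,e_N$ of $\R^n/{\rm im}\,E$, the map induced by $B$ has entries $B_{ij}-B_{\tau(i)j}=w(J+T_0)_{ij}$. This proves (i).

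Finally, $B$ is determined by the bounded matrix $Q$ and by numbers $x_k$ with $|x_k|\le2^{-k}$. Two models satisfy
\[
\|B-B'\|=O\Big(\max_{a,b}|Q_{ab}-Q'_{ab}|+\sum_kk|x_k-x_k'|\Big).
\]
Group the models according to the values of $Q$ and of $x_k$, $k\le10\log_2n$, rounded to multiples of $n^{-5}$. One model from each group gives the required set.
\end{proof}

\subsection{The starting matrix}
Put
\[
L=2n^{\delta},\qquad\ell=\lfloor n^{1/20}\rfloor.
\]
We write $x=O^*(y)$ if $|x|\le L^{\nu}y$ for large $n$, where the exponent $\nu$ is absolute. In particular, $\nu$ does not depend on $\delta$, $K$, $W$, or $\mu$. Constants which depend on these data are absorbed, since $L\to\infty$. Only finitely many powers of $L$ occur below. We fix $\delta\le1/100$ so small that each of them is at most $n^{1/1000}$ for large $n$.

We may write $\cf=\cf'\cup\cf''$, where $\cf'$ and $\cf''$ are independent random sets of positions with densities
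\[
q'=n^{-2\delta},\qquad q''=\frac{q-q'}{1-q'}\ge\frac1L.
\]
Divide $\{1,\ldots,n\}$ into consecutive intervals $U_1,\ldots,U_m$ with $|U_a|=|\ci_a|$. The next lemma is proved in Appendix B.

\begin{lemma}\label{lem:order}
With probability tending to one, the indices can be relabelled, in a way that depends only on $\cf'$, so that $U_a$ becomes $\ci_a$ for each $a$ and $\cf'$ contains the positions
\[
(i,\sigma(i))\ \ (1\le i\le n),\qquad(N,j)\ \ (1\le j<\ell),\qquad(i,1)\ \ (N<i\le n).
\]
\end{lemma}

From now on we condition on such an $\cf'$ and use the new labels. Let $C''$ have entries $c_{ij}$ outside $\cf''$ and zeros on $\cf''$. Passing from $C$ to $C''$ multiplies the means in (\ref{eq:profile}) by $1/(1-q')$. Hence
\BE\label{eq:upper}
\Ex C''_{ij}\le\omega_{ab}+\kappa\qquad(i\in\ci_a,\ j\in\ci_b).
\EE
Let $B$ be a model. By Lemma \ref{lem:model}, the entries of $D=S+T-\Ex C''/n$ lie between $\kappa/n$ and $O(1/n)$. With $\xi_{ij}$ denoting the indicator of $(i,j)\in\cf''$, define the starting matrix $A^0$ by
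\BE\label{def:A0}
A^0_{ij}=wG_{ij}+\frac{C''_{ij}}n+\frac{\xi_{ij}}{q''}D_{ij}.
\EE
It is nonnegative, it equals $c_{ij}/n$ on $\cl$, and it is at least $\kappa/n$ on $\cf''$. Also $\Ex A^0=B$. Thus
\[
M:=A^0-B
\]
has independent centered entries of modulus $O(L/n)$.

\section{Convergence analysis}\label{sec3}
We show that $A^0$ can be corrected on free positions, without losing nonnegativity, so that its spectrum becomes that of $B$. We say that an event holds {\em with overwhelming probability} if it fails with probability at most $n^{O(1)}e^{-L}$, uniformly in the model.

By Hoeffding's inequality, each deterministic array $(a_{ij})$ satisfies
\BE\label{eq:hoef}
\Big|\sum_{i,j}a_{ij}M_{ij}\Big|\le\frac{L^2}n\Big(\sum_{i,j}a_{ij}^2\Big)^{1/2}
\EE
with probability at least $1-e^{-L}$. The same inequality gives $|x^TMy|\le L^2n^{-1/2}$ with probability at least $1-e^{-nL}$ for fixed unit vectors $x,y$. Using a $1/4$-net of the unit sphere with at most $9^n$ points, we get with overwhelming probability
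\BE\label{eq:op}
\|M\|_2\le2L^2n^{-1/2}.
\EE

\subsection{An approximate similarity}
The matrix $M$ is not small in the norm $\|\cdot\|$. After a few free entries have been increased, however, most of it can be removed by a similarity.

\begin{lemma}\label{lem:avg}
For each model $B$, with overwhelming probability there are real matrices $\Omega$, $X$, and $V'$ with the following properties.
\begin{description}
\item[{\rm(i)}] $\Omega$ vanishes except at the positions $(N,j)$, $j<\ell$, and $(i,1)$, $i>N$. There its entries lie in $[1/n,2\ell/n]$.
\item[{\rm(ii)}] $X$ is invertible, $XE=E$, and $\|X-I\|,\|X^{-1}-I\|\le n$. The matrix $V'$ belongs to $\cz$ and has the form $EV_0$.
\item[{\rm(iii)}] $\|A^0+\Omega-X(B+V')X^{-1}\|\le5\ell^{-1/4}$.
\end{description}
\end{lemma}

\begin{proof}
{\em Averaging along diagonals.} Put $\theta=\ell^{3/4}$, and define $V$ by
\[
V_{i1}=M_{\tau(i)1}+\theta/n,\qquad V_{ij}=M_{\tau(i)j}\quad(j\ge2).
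\]
The rows of $V$ depend only on the class of $i$, so $V$ has the form $EV_0$. Let $R$ be the $N$-by-$n$ array formed by the first $N$ rows of $M-V$.

Cut each diagonal $j-i={\rm const}$ of this array that has length at least $\ell$ into segments of lengths between $\ell$ and $2\ell$. Each shorter diagonal counts as a single segment. It lies either in the upper right corner or in the lower left corner. In the latter case it starts in column $1$ and ends at a position $(N,j)$ with $j<\ell$, and we let $\Omega_{Nj}$ be minus the sum of $R$ over it. Put $\Omega_{i1}=\theta/n$ for $i>N$.

On each segment of a long diagonal, let $\overline R$ be the mean of $R$ over that segment. Put $\overline R=0$ at all other positions of the $n$-by-$n$ matrix. Then
\[
R':=M-V+\Omega-\overline R
\]
has zero tail rows, and it sums to zero over every segment other than the short diagonals in the upper right corner. Define
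\[
Y_{ij}=-\sum_{s\ge0}R'_{i+s,\,j+1+s},
\]
where terms outside the matrix are zero. The tail rows and the last column of $Y$ vanish. Hence the tail rows of $[G,Y]$ vanish, and for $i\le N$,
\[
(GY)_{ij}=-\sum_{s\ge1}R'_{i+s,j+s},\qquad(YG)_{ij}=-\sum_{s\ge0}R'_{i+s,j+s}.
\]
For $j=1$ the second formula holds because both sides are zero. Thus $[G,Y]=R'$, that is,
\BE\label{eq:cob}
M+\Omega-V=[G,Y]+\overline R.
\EE

The sum of $R$ over a segment is a signed sum of at most $4\ell$ distinct entries of $M$, minus $\theta/n$ if the segment meets column $1$. By (\ref{eq:hoef}), with overwhelming probability all these signed sums have modulus at most $2L^2\sqrt\ell/n\le\theta/(2n)$. This gives (i) and
\BE\label{eq:Rbar}
\|\overline R\|\le2\ell^{-1/4}.
\EE

{\em Products.} Put $\zeta=\ell^2n^{-1/2}$. We claim that with overwhelming probability
\BE\label{eq:prod}
\|ZZ'\|=O^*(\zeta)\qquad\mbox{for }Z\in\{M,Y,\overline R\},\quad Z'\in\{Y,\Pi,T\}.
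\EE
Only the segment through $(i,k+1)$ contributes to $Y_{ik}$. Therefore, for each of the three matrices $Z$, the entry $Z_{ik}$ is the sum of two terms. The first is deterministic, has modulus at most $\theta/n$, and vanishes for $k>3\ell$. The second is a linear combination, with deterministic coefficients in $[-1,1]$, of at most $4\ell$ entries of $M$ from columns within distance $3\ell$ of $k$. In particular, $\|Z\|$ and $\|Z'\|$ are always $O^*(\ell)$.

Fix $i,j$, and condition on the columns of $M$ within distance $3\ell$ of $j$. This determines column $j$ of $Z'$. In $\sum_kZ_{ik}Z'_{kj}$, the $O(\ell)$ terms with $k\le3\ell$ or $|k-j|\le6\ell$ contribute $O^*(\ell^3/n^2)$. The other terms add up to a linear form in entries of $M$ on which we have not conditioned. Each entry occurs for at most $6\ell+1$ values of $k$. By the Cauchy--Schwarz inequality, the squares of the coefficients sum to at most
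\[
(6\ell+1)\,4\ell\sum_k(Z'_{kj})^2=O^*(\ell^4/n).
\]
By (\ref{eq:hoef}) the form is $O^*(\ell^2n^{-3/2})$. A union bound over $i,j$ proves (\ref{eq:prod}).

{\em The similarity.} Put
\[
Y_0=w^{-1}Y(I-\Pi),\qquad X=I-Y_0,\qquad V'=V(I-\Pi)-SY_0.
\]
Then $V'$ has the form required in (ii). Since $Y_0E=0$, we have $XE=E$ and $Y_0S=Y_0V'=0$. Using $A^0=wG+S+T+M$ and (\ref{eq:cob}), we obtain
\[
(A^0+\Omega)X-X(B+V')=\overline R+\Gamma,
\]
where
\[
\Gamma=V\Pi+[G,Y\Pi]-(T+M+\Omega)Y_0+Y_0T.
\]
The row and column sums of $G$ are at most $2$, the absolute row sums of $T+\Omega$ are $O(\ell^2/n)$, and $\|V\Pi\|\le\|M\Pi\|+O(\theta/n)$. Together with (\ref{eq:prod}) and $\|Y_0\|=O^*(\ell)$, these facts give
\[
\|\Gamma\|+\|Y_0^2\|+\|\overline RY_0\|=O^*(\ell\zeta)=o(1).
\]
Hence $X^{-1}=(I+Y_0)(I-Y_0^2)^{-1}$ exists and (ii) holds. Finally, by (\ref{eq:Rbar}),
\[
\|(\overline R+\Gamma)X^{-1}\|\le2\big(\|\overline R\|+\|\overline RY_0\|+\|\Gamma\|(1+\|Y_0\|)\big)\le4\ell^{-1/4}+O^*(\ell^2\zeta).
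\]
Since $\ell^2\zeta\le n^{-3/10}$, this proves (iii).
\end{proof}

\subsection{Surjectivity of the linearized map}
The remaining corrections will be supported on
\[
\cf_*=\cf''\cup\{(N,j)\ |\ j<\ell\}\subset\cf.
\]
The next lemma does not involve the model.

\begin{lemma}\label{lem:surj}
With overwhelming probability, every row has at least $n/L^2$ positions of $\cf''$ in every class of columns, and there are linear maps $\Phi,\Psi:\cz\to\cz$ such that $\Phi U$ is supported on $\cf_*$ and
\BE\label{eq:surj}
\Phi U+w[G,\Psi U]=U\qquad\mbox{for all }U\in\cz.
\EE
Both maps have operator norm $O^*(1)$ with respect to $\|\cdot\|$ and with respect to $\|\cdot\|_F$.
\end{lemma}

\begin{proof}
The first assertion follows from Chernoff's bound. For $j\equiv k\pmod m$, write
\[
\langle i;j,k\rangle=e_i(e_j-e_k)^T\in\cz.
\]
For $i\ne N$, the definition of $G$ gives
\BE\label{eq:move}
\langle i;j,k\rangle=\langle\sigma i;\sigma j,\sigma k\rangle+[G,\langle\sigma i;j,k\rangle]-{\bf1}_{\{i=n\}}\langle N;j,k\rangle.
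\EE
For $i\ne N$, a {\em forward move} replaces $(i,j,k)$ by $(\sigma i,\sigma j,\sigma k)$. For $i,j,k\ge2$, a {\em backward move} replaces it by $(i^-,j-1,k-1)$, where $i^-=i-1$ except that $(N+1)^-=n$. A backward move undoes a forward move. No move passes between a tail row and a row outside the tail.

Let $r=\lceil L^4\rceil$, so that $m\le r$ and $2r<\ell$. Put $\ck_{ib}=\ci_b\cap[n/4,3n/4]$, except that for $N-r<i\le N$ we keep only those $k$ for which $(N,k+N-i)\in\cf''$. By Chernoff's bound, with overwhelming probability $|\ck_{ib}|\ge n/L^2$ for all $i,b$. Every $U\in\cz$ satisfies
\BE\label{eq:dip}
U=\sum_{i,b}\ \sum_{j\in\ci_b}\ \sum_{k\in\ck_{ib}}\frac{U_{ij}}{|\ck_{ib}|}\,\langle i;j,k\rangle.
\EE
We move each triple in this sum, in at most $r$ steps, to a triple $(i',j',k')$ such that $(i',j')$ and $(i',k')$ both lie in $\cf_*$. There are three cases.
\begin{description}
\item[{\rm(1)}] If $N-r<i\le N$ and $j\le r$, make $N-i$ forward moves. The final positions lie in $\cf_*$, because $j+N-i<\ell$ and by the choice of $\ck_{ib}$.
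\item[{\rm(2)}] If $i>r$ and $j>r$, move backward until both positions lie in $\cf''$.
\item[{\rm(3)}] Otherwise, move forward until both positions lie in $\cf''$.
\end{description}
In cases (2) and (3), $r$ successive moves are possible. If $i\le N$, the pairs of positions visited lie in different rows. If $i>N$, both column indices move monotonically by unit steps, so each pair meets at most two others. In either case there are at least $r/3$ disjoint pairs. The probability that none of them lies in $\cf''$ is at most $(1-L^{-2})^{r/3}\le e^{-L}$. Hence, with overwhelming probability, every triple stops within $r$ moves.

Apply (\ref{eq:move}) along these routes and substitute into (\ref{eq:dip}). We obtain linear maps $\Phi_1,\Psi_1,\Theta:\cz\to\cz$ with
\[
U=\Phi_1U+[G,\Psi_1U]+\Theta U,
\]
where $\Phi_1U$ is supported on $\cf_*$ and $\Theta$ collects the last terms of (\ref{eq:move}). The matrix $\Theta U$ is supported in row $N$ and depends only on the tail rows of $U$. Thus $\Theta^2=0$, and (\ref{eq:surj}) holds for
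\[
\Phi=\Phi_1(\id+\Theta),\qquad\Psi=w^{-1}\Psi_1(\id+\Theta).
\]

It remains to bound the norms. Each triple $(i,j,k)$ contributes at most $r$ terms $\pm\langle i';j',k'\rangle$ to each of $\Phi_1,\Psi_1,\Theta$, and $i',j',k'$ are within distance $2r$ of $i,j,k$, respectively. So the coefficient of $U_{ij}$ in the entry $(u,v)$ of the image vanishes for $|u-i|>2r$, and otherwise has modulus at most
\[
r\Big({\bf1}_{\{|v-j|\le2r\}}+\frac{(4r+1)L^2}n\Big).
\]
The three maps are therefore restrictions to $\cz$ of $n^2$-by-$n^2$ matrices whose absolute row sums and column sums are $O^*(1)$. This gives the bound for $\|\cdot\|$, and Schur's test gives the bound for $\|\cdot\|_F$.
\end{proof}

\subsection{Convergence of the iteration}
We can now turn an approximate similarity into exact equality of spectra.

\begin{lemma}\label{lem:newton}
Suppose that {\rm(\ref{eq:op})} and the conclusions of Lemmas {\rm\ref{lem:avg}} and {\rm\ref{lem:surj}} hold for a model $B$. Let $A^1$ be any real matrix such that $A^1E=EQ'$ for some $Q'$ and
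\[
\|A^0+\Omega-A^1\|\le6\ell^{-1/4}.
\]
Then there is a real matrix $\Delta$, supported on $\cf_*$ and with $\|\Delta\|\le\kappa$, such that $A^0+\Omega+\Delta$ has the same spectrum as $A^1$.
\end{lemma}

\begin{proof}
For each $i$ and $b$, distribute the number $((A^1-A^0-\Omega)E)_{ib}$ equally over the positions of $\cf''$ in row $i$ and class $\ci_b$. This gives a matrix $\Delta_0$ such that $\widehat A=A^0+\Omega+\Delta_0$ satisfies $\widehat AE=EQ'$. Put $H=A^1-\widehat A\in\cz$. Then
\BE\label{eq:res}
\|\Delta_0\|+\|H\|=O^*(n^{-1/80}).
\EE

Let $M_1=T+M+\Omega$, so that $\widehat A=wG+S+M_1+\Delta_0$. For $U\in\cz$, write $Z=\Psi U$ and consider
\[
\Xi(U)=(\widehat A+\Phi U)(I+Z)-(I+Z)(A^1+SZ).
\]
Multiplication by $E$ shows that $\Xi(U)\in\cz$. Since $ZS=0$, expanding and using (\ref{eq:surj}) gives
\[
\Xi(U)=-H+U+[M_1+\Delta_0,Z]+(\Phi U)Z-ZH.
\]
Multiplying on the right by $I-\Pi$, we get
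\BE\label{eq:Xi}
\Xi(U)=-H+(\id+\ca)U+\cq(U),
\EE
where
\[
\ca U=[M_1,Z](I-\Pi),\qquad\cq(U)=\big([\Delta_0,Z]+(\Phi U)Z-ZH\big)(I-\Pi).
\]

We have $\|T+M\|=O^*(1)$, and the row and column sums of $\Omega$ are $O(\ell^2/n)$. Hence $\|\ca U\|=O^*(\|U\|)$. Also $\|T\|_F\le n^{-1/2}$, so (\ref{eq:op}) gives $\|M_1\|_2=O^*(n^{-1/2})$. Hence $\|\ca U\|_F=O^*(n^{-1/2}\|U\|_F)$, and
\[
\|\ca^3U\|\le n\|\ca^3U\|_F=O^*(n^{-1/2}\|U\|).
\]
It follows that $\id+\ca$ is invertible on $\cz$, and that its inverse $(\id-\ca+\ca^2)(\id+\ca^3)^{-1}$ has norm $O^*(1)$ with respect to $\|\cdot\|$.

Consider the simplified Newton iteration
\[
U^0=0,\qquad U^{k+1}=U^k-(\id+\ca)^{-1}\Xi(U^k)=(\id+\ca)^{-1}\big(H-\cq(U^k)\big).
\]
We have $\cq(0)=0$, and on the ball $\|U\|\le n^{-1/160}$ the map $\cq$ has Lipschitz constant $O^*(n^{-1/160})$. By (\ref{eq:res}), the iteration map is a contraction of this ball into itself. Its fixed point $U$ satisfies $\Xi(U)=0$ by (\ref{eq:Xi}).

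At this point $\|Z\|_2\le\|Z\|=O^*(n^{-1/160})<1$, so $I+Z$ is invertible. Thus $\widehat A+\Phi U$ is similar to $A^1+SZ$, which has the spectrum of $A^1$ by (\ref{eq:brauer}). We take $\Delta=\Delta_0+\Phi U$, whose norm is $O^*(n^{-1/160})\le\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
(a) Take $\varepsilon$ from Lemma \ref{lem:model}. By a union bound, with probability tending to one the conclusions of Lemmas \ref{lem:order} and \ref{lem:surj} hold, and (\ref{eq:op}) and Lemma \ref{lem:avg} hold for all of the $\exp(O(\log^2n))$ models selected in Lemma \ref{lem:model}. We work on this event.

Let $\La\in\cn_n(\mu,\varepsilon)$ have the model $B'$, with $B'E=EQ'$. Choose a selected model $B$ with $\|B-B'\|\le n^{-4}$, and let $A^0,\Omega,X,V'$ belong to $B$. Put
\[
A^1=X(B'+V')X^{-1}.
\]
Then $A^1E=EQ'$, and $A^1$ has spectrum $\La/n$ by (\ref{eq:brauer}). Moreover,
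\[
\|A^0+\Omega-A^1\|\le5\ell^{-1/4}+(1+n)^2n^{-4}\le6\ell^{-1/4}.
\]
With $\Delta$ from Lemma \ref{lem:newton}, the matrix $A=n(A^0+\Omega+\Delta)$ has spectrum $\La$. It equals $c_{ij}$ on $\cl$, because $\Omega$ and $\Delta$ are supported on $\cf$. The matrix $A^0+\Omega$ is nonnegative and is at least $\kappa/n$ on $\cf_*$, while $\Delta$ is supported on $\cf_*$ and $|\Delta_{ij}|\le\kappa/n$. Hence $A$ is nonnegative.

(b) Every nonnegative completion $A$ satisfies $A\ge C$ entrywise, so that
\BE\label{eq:mono}
s_k(\La/n)=\tr\big((A/n)^k\big)\ge\tr\big((C/n)^k\big).
\EE
Fix $k$ and expand the right side as a sum over closed walks. The walks with a repeated index contribute $O(1/n)$, so its expectation tends to $t_k(W)$ by (\ref{eq:profile}). Walks with disjoint index sets are independent, so its variance is $O(1/n)$. The left side is a fixed polynomial in the first $k$ nonconstant coefficients of $\prod_i(1-z\la_i/n)$. It therefore tends to $s_k(\mu)$ as $\varepsilon\to0$, uniformly in $n$ and $\La\in\cn_n(\mu,\varepsilon)$. If $s_k(\mu)<t_k(W)$ and $\varepsilon$ is small, then with probability tending to one (\ref{eq:mono}) fails for all these lists.

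Now suppose that $\max_j|\mu_j|$ is not a member of $\mu$. As $\varepsilon\to0$, the members of $\La/n$ tend uniformly to the members of $\mu$ and to zero, by Rouch\'e's theorem. For small $\varepsilon$, the number $\max_i|\la_i|$ is thus not a member of $\La$. By the Perron--Frobenius theorem, no nonnegative matrix has spectrum $\La$.
\end{proof}

\section{Extensions}\label{sec4}
The sufficient condition needs only an upper bound for the means. It therefore applies to arbitrary bounded deterministic values in random positions.

\begin{theorem}\label{th:upper}
Theorem {\rm\ref{th:main}(a)} remains true if {\rm(\ref{eq:profile})} is replaced by $\Ex C_{ij}\le W(i/n,j/n)+o(1)$, uniformly in $i,j$, with $W$ continuous.
\end{theorem}

\begin{proof}
The proof of part (a) uses (\ref{eq:profile}) only through (\ref{eq:upper}).
\end{proof}

For one outlier, the criterion gives the threshold for the Perron root. Define
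\[
\rho_*(W):=\sup_{k\ge1}t_k(W)^{1/k}.
\]

\begin{theorem}\label{th:thr}
Suppose that Assumption {\rm\ref{ass}} holds with $q\ge n^{-\delta}$, and fix $\rho>0$. For each $n$, let $(\la_2,\ldots,\la_n)$ be a self-conjugate list, which may be random and may depend on the prescribed entries. Suppose that {\rm(\ref{eq:bulk})} holds in probability with $d=1$. Then the probability that the NIEP-PE is solvable for $(\rho n,\la_2,\ldots,\la_n)$ tends to one if $\rho>\rho_*(W)$, and tends to zero if $\rho<\rho_*(W)$.
\end{theorem}

\begin{proof}
Let $\mu=(\rho)$. For each $\varepsilon>0$, the list belongs to $\cn_n(\mu,\varepsilon)$ with probability tending to one. Since $\rho_*(W)\ge\rho(W)$, Theorem \ref{th:main}(a) applies if $\rho>\rho_*(W)$. If $\rho<\rho_*(W)$, then $\rho^k<t_k(W)$ for some $k$, and part (b) applies. Both parts hold for all lists in $\cn_n(\mu,\varepsilon)$ simultaneously, so no independence is needed.
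\end{proof}

\section{Examples}\label{sec5}
The following statements are consequences of the theorems, and each holds with probability tending to one.

\begin{example}
{\rm In the second test problem of \cite{ZBJ17}, a matrix $\widehat C$ has independent entries, uniform on $[0,1]$. Its spectrum is prescribed, together with those of its entries that lie in $[0.2,0.3]$. The partial matrix has the law described in Assumption \ref{ass}, with $q=0.9$ and $c_{ij}$ uniform on $[0.2,0.3]$. Thus $W\equiv1/40$ and $\rho_*(W)=1/40$.

We have $\|\widehat C-\Ex\widehat C\|_2=O(\sqrt n)$, and $\Ex\widehat C$ is symmetric of rank one. By the Bauer--Fike theorem and continuity of eigenvalues, $\la_1=n/2+O(\sqrt n)$ and the other eigenvalues are $O(\sqrt n)$. Also $\tr\,\widehat C=n/2+o(n)$ and $\tr\,\widehat C^2=n^2/4+o(n^2)$, so (\ref{eq:bulk}) holds. Now keep the prescribed entries and $\la_2,\ldots,\la_n$, and replace $\la_1$ by $\rho n$ for a fixed $\rho>0$. The problem is solvable if $\rho>1/40$ and unsolvable if $\rho<1/40$. The Perron root used in \cite{ZBJ17} is thus asymptotically twenty times the threshold.}
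\end{example}

\begin{example}
{\rm The threshold can exceed the spectral radius of the prescribed part. For $W(x,y)=1-\cos2\pi(x-y)$ we have $t_k(W)=1+2(-1/2)^k$. Hence $\rho(W)=1$, whereas $\rho_*(W)=\sqrt{3/2}$.}
\end{example}

\begin{example}
{\rm For each $n$, take any matrix with entries in $[0,1]$, and prescribe each entry independently with a fixed probability $p<1$. Theorem \ref{th:upper} applies with $W\equiv p$. For each fixed $\rho>p$, there is a nonnegative completion with spectrum $(\rho n,0,\ldots,0)$. The matrix of ones shows that the bound $p$ cannot be lowered.}
\end{example}

\section{Conclusions}\label{sec6}
For random prescribed entries as in Assumption \ref{ass}, free density at least $n^{-\delta}$, and spiked spectra, the solvability of the NIEP-PE is asymptotically decided, outside the boundary cases, by the Perron--Frobenius theorem and the entrywise inequality $A\ge C$. We have not tried to optimize $\delta$. The criterion does not cover lists whose reciprocal characteristic polynomials tend to an arbitrary entire function. Our solution contains $n$ entries of order $n$, and its small eigenvalues may be very sensitive to perturbations. It is an existence result, and we make no claim about the convergence of the algorithm in \cite{ZBJ17}. It would be of interest to know whether, for fixed $q$, the same criterion governs completions with bounded entries.

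\vskip5mm{\bf Appendix A.} We prove Lemma \ref{lem:macro}. We use the following consequence of the realization theorem and the Submatrix Theorem of Boyle and Handelman \cite{BH91}; for the latter, see also \cite[Section 3]{BS16}.

\medskip
{\em Let $\mu'$ be a self-conjugate list of nonzero numbers with $\mu_1'>|\mu_j'|$ for $j\ge2$. Let $H$ be a positive square matrix with $\rho(H)<\mu_1'$ and $\tr\,H^k<s_k(\mu')$ for all $k\ge1$. Then $H$ is a principal submatrix of a primitive nonnegative matrix with nonzero spectrum $\mu'$.}
\medskip

Let $\eta>0$, and divide $[0,1]^2$ into $p^2$ equal closed squares on each of which $W$ varies by at most $\eta$. Let $W'$ be the step function whose value $W'_{\alpha\beta}$ on a square is the maximum of $W$ there plus $\eta$. Then $|W'-W|\le2\eta$. The positive matrix $H=(W'_{\alpha\beta}/p)$ satisfies $\rho(H)=\rho(W')$ and $\tr\,H^k=t_k(W')$. Put $\mu'=(\mu_1-\eta,\mu_2,\ldots,\mu_d)$.

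Choose $r_1,r_2$ with $\max\{\rho(W),|\mu_2|,\ldots,|\mu_d|\}<r_1<r_2<\mu_1$. For small $\eta$ we have $\mu_1'>r_2$, and $\rho(H)\le r_1$ by upper semicontinuity of the spectral radius. For $k\ge2$, Schur's inequality then gives
\[
\tr\,H^k\le\|H\|_F^2\,r_1^{k-2}\le(\max W+1)^2r_1^{k-2},\qquad\mbox{while}\qquad s_k(\mu')\ge r_2^k-dr_1^k.
\]
Thus $\tr\,H^k<s_k(\mu')$ for all $k\ge k_0$, where $k_0$ does not depend on $\eta$. For $k<k_0$ the same inequality follows from (\ref{eq:strict}) by continuity, once $\eta$ is small. Fix such an $\eta$.

The quoted result gives a primitive matrix $H'$, of order $p'\ge p$, with leading block $H$ and nonzero spectrum $\mu'$. Let $u$ and $v$ be its positive right and left Perron vectors, with $v^Tu=1$. Then $H''=H'+\eta uv^T$ is positive, has nonzero spectrum $\mu$ \cite{B52}, and its leading block is at least $H$.

Let $m$ be large, with $m-d$ even. Give the last $p'-p$ indices $a\le m$ the types $p+1,\ldots,p'$, one each. Give every other index $a$ the type $\lceil ap/m\rceil$. Let $m_\alpha$ be the number of indices of type $\alpha$. For $a$ of type $\alpha$ and $b$ of type $\beta$, put
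\[
Q_{ab}=H''_{\alpha\beta}/\sqrt{m_\alpha m_\beta}.
\]
Then $Q=YH''Y^T$ for a matrix $Y$ with orthonormal columns, so $Q$ has nonzero spectrum $\mu$. If $\alpha,\beta\le p$, then $m_\alpha$ and $m_\beta$ are $m/p+O(1)$, and
\[
mQ_{ab}\ge W'_{\alpha\beta}-o(1)\ge\omega_{ab}+\eta-o(1)\qquad(m\to\infty).
\]
Otherwise $m_\alpha m_\beta\le m$, and $mQ_{ab}\ge\sqrt m\,H''_{\alpha\beta}\to\infty$. So all the required inequalities hold for large $m$.

Finally, $Q$ is similar over $\R$ to a direct sum of companion matrices with ones on their superdiagonals. Replace the zero superdiagonal entries between the blocks by a small nonzero number. The characteristic polynomial does not change, and the result is an unreduced Hessenberg matrix, hence nonderogatory. Transforming back gives a matrix $Q_0$ so close to $Q$ that the strict inequalities persist.

\vskip5mm{\bf Appendix B.} We prove Lemma \ref{lem:order}. Regard positions as arcs, and write $\cf'=\cf_1\cup\cf_2$ with independent random sets of the same density $q_0\ge n^{-2\delta}/2$. We must choose the vertex $v_i$ that receives the label $i$, with $v_i\in U_a$ when $i\equiv a\pmod m$.

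We have $q_0^3n\ge n^{1-6\delta}/8$. By Chernoff's bound and a union bound, the following holds with probability tending to one. For each $a$, and for any requirement of at most three arcs to or from specified vertices, at least $\sqrt n$ vertices of $U_a$ meet the requirement in $\cf_1$. Choose $\ell'\in[\ell,\ell+m)$ with $\ell'\equiv N-1\pmod m$. Select distinct vertices in the order
\[
v_N,\ v_1,\ldots,v_{\ell'},\ v_{N+1},\ldots,v_n.
\]
Each must be joined to earlier ones by at most three of the arcs listed in the lemma, and fewer than $\sqrt n$ vertices are selected. So this can be done greedily in $\cf_1$.

Each set $U_a$ now has exactly $u=(N-1-\ell')/m$ unused vertices. It remains to pass through all of them, in the cyclic order of the sets, on a path from $v_{\ell'}$ to $v_N$. With probability tending to one, $\cf_2$ contains a perfect matching from the unused part of $U_{\ell'+s}$ to that of $U_{\ell'+s+1}$ for each $s=1,\ldots,m-1$ \cite{ER64}, subscripts being taken modulo $m$. These matchings form $u$ disjoint paths.

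Contract each path to a node, with the incoming arcs of its first vertex and the outgoing arcs of its last vertex. Add one more node, with the incoming arcs of $v_N$ and the outgoing arcs of $v_{\ell'}$. All arcs between these nodes run from $U_{\ell'}$ to $U_{\ell'+1}$, so they were not examined in choosing the matchings. They form a random digraph on $u+1$ nodes with arc probability $q_0\gg(\log u)/u$. It has a Hamiltonian cycle with probability tending to one \cite{Fr88}, and this cycle gives the required path.

\end{document}
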